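\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\vt}{\vartriangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\oM}{\overline{M}}

\begin{document}

\title[Limits of quotient estimation]{The limits of quotient estimation of the transition density in bifurcating Markov chains}
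\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider pointwise estimation of the transition density of a bifurcating Markov chain on $\R^d$ with ergodic rate $\alpha>1/\sqrt2$, bounded transition densities and $s$-H\"older invariant densities, $s\ge1$. For the kernel estimator with one bandwidth $2^{-n\gamma}$, we relax the known condition $2\alpha^2<2^{3d\gamma}$ for asymptotic normality to $2\alpha^2<2^{(3d+2)\gamma}$. A single stationary chain shows, for all admissible kernels, that the new condition is sharp, and that the old one is sharp when the denominator has a polynomially smaller bandwidth. We then find the exact minimax rate among all ratios, with positive denominator, of two sums of non-random functions of the mother-daughters triangles. When $s>1$ and $\alpha$ exceeds an explicit threshold, this rate is slower than the unrestricted minimax rate by a power of the sample size. The negative results concern points where the trait of the mother differs from those of both daughters.
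\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the accuracy with which a quotient of two empirical sums can estimate the transition density of a bifurcating Markov chain. Bitseki Penda \cite{BP} proved that the quotient of two kernel estimators is asymptotically normal, under a condition which ties the bandwidth to the ergodic rate. We determine how far this condition can be weakened. We also show that, under the assumptions of \cite{BP} with regularity $s>1$, slow ergodicity can cause a loss which no other non-random choice of the summands removes. We first fix the notation and the assumptions.

\subsection{Bifurcating Markov chains}
Let $S=\R^d$. We write $\G_k=\{0,1\}^k$ for the $k$-th generation of the binary tree, with $\G_0=\{\emptyset\}$, and we put $\T_n=\bigcup_{k\le n}\G_k$ and $\T=\bigcup_k\G_k$. For a process $X=(X_u,u\in\T)$ with values in $S$, let $X_u^{\vt}=(X_u,X_{u0},X_{u1})$ and $\cF_k=\sigma(X_u,u\in\T_k)$. The next definition is due to Guyon \cite{Guyon}.

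\begin{defi}
Let $\nu$ be a probability on $S$ and $\cP$ a probability kernel from $S$ to $S^2$. The process $X$ is a bifurcating Markov chain (BMC) with parameters $(\nu,\cP)$ if $X_\emptyset$ has law $\nu$ and if, given $\cF_k$, the pairs $(X_{u0},X_{u1})$, $u\in\G_k$, are independent with laws $\cP(X_u,\cdot)$.
\end{defi}

A point of $S^3$ is written $(y,z)$, with $y\in S$ for the mother and $z\in S^2$ for the daughters. We set $\cP f(y)=\int f(y,z)\,\cP(y,dz)$, also when $f$ depends on $z$ only. The mean of the two marginals of $\cP$ is denoted by $\cQ$, and $Y$ is the auxiliary Markov chain with kernel $\cQ$. For a finite set $\A\subset\T$ and a function $f$ on $S$, let
\[
M_{\A}(f)=\sum_{u\in\A}f(X_u)\quad\text{and}\quad \oM_{\A}(f)=|\A|^{-1}M_{\A}(f).
\]
If $f$ is defined on $S^3$, we replace $X_u$ by $X_u^{\vt}$. For $f$ bounded on $S$, one has $\E[\oM_{\G_k}(f)\mid X_\emptyset]=\cQ^kf(X_\emptyset)$. We write $\langle\lambda,f\rangle=\int f\,d\lambda$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the Lebesgue measure, and $\|\cdot\|_{L^2}$ to the probability $\PP$.

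\subsection{Assumptions on the law of the chain}
Throughout, we fix a point $\xi=(x,\zeta)\in S^3$, where $\zeta=(x_0,x_1)$, and three numbers
\[
s\ge1,\qquad 1/\sqrt2<\alpha<1,\qquad 0\le\beta\le(s-1)/3 .
\]
We leave out $\alpha\le1/\sqrt2$ because the condition of \cite{BP} is then void.

As in \cite{BP}, regularity is measured one variable at a time. Let $t>0$ and let $k$ be the largest integer strictly less than $t$. For a function on an interval, set
\[
\|f\|_{(t)}=\max_{0\le j\le k}\|f^{(j)}\|_\infty+\sup_{a\ne b}\frac{|f^{(k)}(a)-f^{(k)}(b)|}{|a-b|^{t-k}} .
\]
For a function on a product of intervals, $\|f\|_{(t)}$ is the supremum of this norm over the lines parallel to the axes. We put $\|f\|_{(0)}=\|f\|_\infty$. Note that $\|f\|_{(t')}\le3\|f\|_{(t)}$ for $t'\le t$.

\begin{defi}\label{def:class}
For $L>0$, the class $\sC_\beta(L)$ consists of the pairs $(\nu,\cP)$ with the following properties. Measures and their Lebesgue densities are denoted by the same letter.
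\begin{itemize}
\item[(i)] The kernel $\cP$ has a density bounded by $L$, and $\|\cQ(y,\cdot)\|_{(\beta)}\le L$ for all $y\in S$.
\item[(ii)] The kernel $\cQ$ has an invariant probability $\mu$. There is a function $V\ge0$ such that $\sup_k\langle\nu,\cQ^k(V^2)\rangle\le L$ and, for all bounded $f$ and all $k\ge0$,
\[
|\cQ^kf-\langle\mu,f\rangle|\le\alpha^k\,\|f\|_\infty\,V .
\]
\item[(iii)] With $\mu^{\vt}(y,z)=\mu(y)\cP(y,z)$, we have $\|\mu\|_{(s)}\le L$, $\|\mu^{\vt}\|_{(s)}\le L$ and $\mu(x)\ge1/L$.
\end{itemize}
We call the chain stationary if $\nu=\mu$, and uniformly ergodic if $V$ is constant.
\end{defi}

\begin{rem}
The setting of \cite{BP} is $\beta=0$, where $\cQ$ is merely bounded. A chain which satisfies Assumptions 1.2, 1.3, 1.5, 1.8 and 3.4-(iv) of \cite{BP}, and has $\mu(x)\ne0$, belongs to $\sC_0(L)$ for some $L$. Indeed, $V^2$ then lies in the function space $F$ of that paper, so that the functions $\cQ^k(V^2)$ have a common $\nu$-integrable bound. The intermediate derivatives in (iii) are bounded by interpolation. Conversely, all our examples satisfy those assumptions, with $F$ the space of bounded measurable functions. The parameter $\beta$ will tell us how much additional regularity quotient estimators need.
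\end{rem}

Section \ref{sec:est} introduces the estimators. Section \ref{sec:clt} gives the exact range of the central limit theorem for the kernel estimator. Section \ref{sec:minimax} contains the main result, which is the minimax rate of quotient estimators. The chains used in all the negative results are built in Section \ref{sec:ex}. The proofs occupy Sections \ref{sec:pf-clt} to \ref{sec:pf-all}, and the moment and approximation bounds they rely on are proved in Section \ref{sec:app}.

\section{Quotient estimators of the transition density $\cP$}\label{sec:est}

We observe $(X_u^{\vt},u\in\T_n)$ and we wish to estimate $\theta=\cP(\xi)$. We put $N=2^n$. The letters $c$ and $C$ denote positive constants which depend neither on $n$ nor on the chain in the class under study.

\begin{defi}\label{def:quot}
A quotient estimator is a statistic of the form
\[
\widehat\theta_n=\frac{\sum_{u\in\T_n}F_u(X_u^{\vt})}{\sum_{u\in\T_n}G_u(X_u^{\vt})},
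\]
where the $F_u,G_u:S^3\to\R$ are non-random measurable functions, and where $\widehat\theta_n=0$ if the denominator is not positive.
\end{defi}

No integrability is required, and the functions may depend on $u$, on $n$ and on the parameters of the class. The basic example is the kernel estimator. For $K:S\to\R$ and $h>0$, set
\[
K_h(y)=h^{-d}K(y/h)\quad\text{and}\quad J_h(z_0,z_1)=K_h(x_0-z_0)K_h(x_1-z_1).
\]
For $\A_n\in\{\G_n,\T_n\}$ and two bandwidths $h$ and $h'$, let
\begin{equation}\label{eq:Phat}
\widehat\cP_{\A_n}=\frac{\sum_{u\in\A_n}K_h(x-X_u)\,J_h(X_{u0},X_{u1})}{\sum_{u\in\A_n}K_{h'}(x-X_u)} .
\end{equation}
The theorems of \cite{BP} deal with $h'=h$. Its numerical part selects $h$ and $h'$ separately, following the two bandwidths approach of \cite{CM}. In the results of Section \ref{sec:clt}, the denominator of \eqref{eq:Phat} is positive with probability tending to one, so that the convention in Definition \ref{def:quot} plays no role there.

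\begin{rem}
Definition \ref{def:quot} covers anisotropic kernels, recursive kernel estimators, ratios of linear projection estimators, and signed weights on the generations. It does not cover bandwidths chosen from the data, nor thresholding.
\end{rem}

\section{Exact range of asymptotic normality for $\widehat\cP_{\A_n}$}\label{sec:clt}

\begin{hyp}\label{hyp:K}
$ $
\begin{itemize}
\item[(i)] The kernel $K$ is bounded, $\int K=1$ and $\int|t|^s|K(t)|\,dt<\infty$. Moreover $\int_\R t_j^kK(t)\,dt_j=0$ for all integers $1\le k<s$ and $1\le j\le d$.
\item[(ii)] We have $h=2^{-n\gamma}$ and $h'=2^{-n\gamma'}$, with $\frac1{2s+3d}<\gamma<\frac1{3d}$ and $\gamma\le\gamma'<3\gamma$.
\end{itemize}
\end{hyp}

The range of $\gamma$ is that of \cite{BP}, whose proofs also use a bounded kernel. For $\gamma'=\gamma$, Theorem 4.2 of \cite{BP} gives the convergence in distribution
\begin{equation}\label{eq:clt}
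\sqrt{|\A_n|h^{3d}}\,\big(\widehat\cP_{\A_n}-\theta\big)\xrightarrow[n\to\infty]{\rm(d)}\mathcal N\big(0,\|K\|_2^6\,\theta/\mu(x)\big)
\end{equation}
when $2\alpha^2<2^{3d\gamma}$. We show that the right condition is
\begin{equation}\label{eq:cond}
2\alpha^2<\begin{cases}2^{(3d+2)\gamma}&\text{if }\gamma'=\gamma,\\ 2^{3d\gamma}&\text{if }\gamma'>\gamma.\end{cases}
\end{equation}

\begin{thm}\label{thm:clt}
Let $(\nu,\cP)\in\sC_0(L)$ and $\A_n\in\{\G_n,\T_n\}$. Under Assumption \ref{hyp:K} and condition \eqref{eq:cond}, the convergence \eqref{eq:clt} holds.
\end{thm}
\begin{proof}
See Section \ref{sec:pf-clt}.
\end{proof}

\begin{thm}\label{thm:sharp}
Assume that $x\notin\{x_0,x_1\}$. There is a stationary and uniformly ergodic BMC, which belongs to $\sC_0(L)$ for some $L$ and whose densities $\mu$ and $\mu^{\vt}$ are infinitely differentiable, with the following property. For every $(K,\gamma,\gamma')$ satisfying Assumption \ref{hyp:K} and for both choices of $\A_n$, the convergence \eqref{eq:clt} holds if and only if \eqref{eq:cond} holds. If the reverse strict inequality holds in \eqref{eq:cond}, the left-hand side of \eqref{eq:clt} is not tight.
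\end{thm}
\begin{proof}
See Section \ref{sec:pf-sharp}.
\end{proof}

\begin{rem}
When $2\alpha^2>1$, averages over a generation may fluctuate at the scale $\alpha^n$, see \cite{BD1}. This is the origin of the bandwidth conditions in \cite{BD3} and \cite{BP}. With one bandwidth, the fluctuations of the numerator and of the denominator cancel to first order, and a term of order at most $\alpha^nh$ is left. It is an analogue of the design bias of the Nadaraya--Watson estimator, see Fan \cite{Fan}. For independent data, a smooth design density and a kernel of high order remove this bias. Theorem \ref{thm:sharp} shows that, on the tree, a smooth invariant density and a kernel of high order do not.
\end{rem}

\section{Minimax rate of quotient estimators}\label{sec:minimax}

We now ask what can be gained by leaving the form \eqref{eq:Phat}. We use rates in probability, in the manner of Stone \cite{Stone}.

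\begin{defi}
A sequence $(\ep_n)$ is the minimax rate of a family of estimators on a class $\sC$ if the following two bounds hold.
\begin{itemize}
\item[-] (Upper bound.) Some sequence $(\widehat\theta_n)$ in the family satisfies
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\sC}\PP\big(|\widehat\theta_n-\theta|>t\ep_n\big)=0 .
\]
\item[-] (Lower bound.) There is $c>0$ such that, for $n$ large enough, every $\widehat\theta_n$ in the family satisfies $\sup_{\sC}\PP(|\widehat\theta_n-\theta|\ge c\,\ep_n)\ge c$.
\end{itemize}
\end{defi}

We set
\[
\kappa=d+\frac{2d}{s},\qquad r_n=N^{-s/(2s+3d)},\qquad \rho_n=\Big(\frac{\alpha^{n\kappa}}{N^{1+\beta}}\Big)^{1/(2+2\beta+\kappa)} .
\]

\begin{thm}\label{thm:main}
Assume that $x\notin\{x_0,x_1\}$ and that $L$ is large enough, depending on $d,s,\alpha,\beta$ and $\xi$. The minimax rate of quotient estimators on $\sC_\beta(L)$ is
\[
\max(r_n,\rho_n).
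\]
The lower bound already holds on the stationary and uniformly ergodic chains of the class. The upper bound holds for all $\xi$ and $L$, and is attained with the triangles of $\G_n$ alone.
\end{thm}
\begin{proof}
See Section \ref{sec:pf-main}.
\end{proof}

For comparison, we record the rate without restriction on the estimator. It is attained by the classical local polynomial method of \cite{Stone}.

\begin{prop}\label{prop:all}
Under the assumptions of Theorem \ref{thm:main}, the minimax rate of all estimators on $\sC_\beta(L)$ is $r_n$.
\end{prop}
\begin{proof}
See Section \ref{sec:pf-all}.
\end{proof}

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, quotient estimators attain the rate $r_n$ on $\sC_\beta(L)$ if and only if
\[
\log_2\frac1\alpha\ \ge\ \frac{s\,(s-1-3\beta)}{(s+2)(2s+3d)} .
\]
Otherwise they all lose a power of $N$. In particular, they are optimal at every ergodic rate only at the endpoint $\beta=(s-1)/3$.
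\end{cor}
\begin{proof}
Put $a=\log_2(1/\alpha)$. Then $\rho_n=N^{-(a\kappa+1+\beta)/(2+2\beta+\kappa)}$. Hence $\rho_n\le r_n$ if and only if $a\kappa(2s+3d)\ge s\kappa-3d(1+\beta)=d(s-1-3\beta)$.
\end{proof}

\begin{rem}
In the setting of \cite{BP}, that is $\beta=0$, three thresholds appear. In the table, the first two lines give the largest $\alpha$ for which \eqref{eq:clt} holds on the whole class for every $\gamma$ allowed by Assumption \ref{hyp:K}. The third line gives the largest $\alpha$ for which some quotient estimator attains $r_n$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
 & \text{threshold} & d=1,\ s=2\\ \hline
\text{kernel, two bandwidths} & 2^{-s/(2s+3d)} & 2^{-2/7}\approx0.820\\
\text{kernel, one bandwidth} & 2^{-(s-1)/(2s+3d)} & 2^{-1/7}\approx0.906\\
\text{best quotient estimator} & 2^{-s(s-1)/((s+2)(2s+3d))} & 2^{-1/14}\approx0.952
\end{array}
\]
All three tend to $1/\sqrt2$ as $s\to\infty$. Thus, for every $\alpha>1/\sqrt2$, quotient estimators are suboptimal once $s$ is large. As $s\to\infty$ and $\alpha\to1$, their exponent tends to $1/(d+2)$, while that of $r_n$ tends to $1/2$.
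\end{rem}

\begin{rem}
The closest minimax result is that of Bitseki Penda, Hoffmann and Olivier \cite{BHO}. For $d=1$ and uniform ergodicity with a rate less than $1/2$, they show that a ratio of thresholded wavelet estimators is nearly minimax in $L^p$ loss. It is known that the usual risk bounds for a ratio involve the regularity of the marginal density, and this motivates the direct estimators of \cite{Lacour,BLR}. In Theorem \ref{thm:main}, the densities $\mu$ and $\mu^{\vt}$ have the same regularity, and the loss is proved for all quotient estimators.

Our proof borrows three ideas. Linear estimators do not distinguish a class from its convex hull, see \cite{DJ,CL}. Lemma \ref{lem:swap} is a substitute for this principle which applies to ratios and needs no moments. Perturbing two factors of a density with a common sign, so that only their product survives averaging, is a device used in \cite{RTLV}. Finally, the optimal numerator \eqref{eq:F} is a telescoping sum of tensor products, as in Smolyak \cite{Smolyak}.
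\end{rem}

\section{A family of examples}\label{sec:ex}

We assume here that $x\notin\{x_0,x_1\}$. After a translation, $x=0$. Let $A$ be a closed cube centred at $0$, and let $B$ be a compact neighbourhood of $\{x_0,x_1\}$ disjoint from $A$. We fix three infinitely differentiable functions:
\begin{itemize}
\item[-] an even probability density $g$, supported in the interior of $A$, which is constant and positive near $0$;
\item[-] a probability density $q$ on $S^2$, supported in $B^2$, with $q(\zeta)>0$;
\item[-] a function $\psi$ on $S^2$ with $\psi(0)=1$ and $\int\psi=0$, supported in a ball centred at $0$ on which $q(\zeta+\cdot)\ge q(\zeta)/2$.
\end{itemize}
For $0<b\le1$, we write $\psi_b(z)=\psi((z-\zeta)/b)$.

An example is specified by two objects. The first is a transition density $p(y,z)$ from $A$ to $B^2$, infinitely differentiable on $A\times S^2$. The second is a sequence $(g_k,k\ge1)$ of infinitely differentiable probability densities such that
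\begin{equation}\label{eq:balance}
g_k\le2g\quad\text{and}\quad\sum_{k\ge1}(1-\alpha)\alpha^{k-1}g_k=g .
\end{equation}
Choose closed balls $D_1,D_2,\dots$ at distance at least $1$ from each other and from $A\cup B$, and infinitely differentiable probability densities $e_k$ supported in $D_k$, such that
\begin{equation}\label{eq:flat}
\|e_k\|_{(s)}\,\big(1+\|g_k\|_{(s)}\big)\le1 .
\end{equation}
It suffices to translate large dilations of a fixed density. The same $D_k$ and $e_k$ can serve for finitely many sequences $(g_k)$. We define
\begin{equation}\label{eq:chain}
\cP(y,\cdot)=\begin{cases}
p(y,\cdot)&\text{if }y\in A,\\
e_{k+1}\otimes\big((2\alpha-1)e_{k+1}+2(1-\alpha)g_k\big)&\text{if }y\in D_k,\\
e_1\otimes e_1&\text{otherwise.}
\end{cases}
\end{equation}
For $y\in D_k$, we get $\cQ(y,\cdot)=\alpha e_{k+1}+(1-\alpha)g_k$. Thus $Y$ moves along $A\to B\to D_1\to D_2\to\cdots$, and from $D_k$ it returns to $A$ with probability $1-\alpha$ and density $g_k$. The $g_k$ may oscillate fast, since \eqref{eq:balance} hides the oscillations from $\mu$ and \eqref{eq:flat} damps them in $\mu^{\vt}$.

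\begin{lem}\label{lem:chain}
Let $\pi=(1-\alpha)/(3-2\alpha)$ and $\bar q=\int g(y)\cQ(y,\cdot)\,dy$. The kernel \eqref{eq:chain} has the invariant density
\[
\mu=\pi\Big(g+\bar q+\sum_{k\ge1}\alpha^{k-1}e_k\Big).
\]
The densities $\mu$ and $\mu^{\vt}$ are infinitely differentiable. If $\|p\|_{(s)}$ and $\sup_k\|g_k\|_{(\beta)}$ are at most $L_0$, then $(\mu,\cP)\in\sC_\beta(L)$ with a constant $V$, where $L$ depends only on $L_0$, $\alpha$, $s$, $g$ and $B$.
\end{lem}

\begin{proof}
The density $\mu$ has mass one, and $\mu\cQ=\mu$ by \eqref{eq:balance}. We have
\[
\frac{\mu^{\vt}}{\pi}=gp+\bar q\otimes e_1\otimes e_1+\sum_{k\ge1}\alpha^{k-1}e_k\otimes e_{k+1}\otimes\big((2\alpha-1)e_{k+1}+2(1-\alpha)g_k\big),
\]
and the sums defining $\mu$ and $\mu^{\vt}$ are locally finite. The norm $\|\cdot\|_{(s)}$ of a tensor product is at most the product of the norms. Since $B$ is bounded, $\|\cQ(y,\cdot)\|_{(s)}\le C\|p\|_{(s)}$ for $y\in A$. Together with \eqref{eq:flat} and $\mu(0)=\pi g(0)$, this gives (i) and (iii) of Definition \ref{def:class}.

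We turn to (ii). Let $D=\bigcup_kD_k$. The position of $Y$ among the sets $A$, $S\setminus(A\cup D)$ and $D$ is a Markov chain with three states. Its invariant law is $(\pi,\pi,1-2\pi)$, and its characteristic polynomial is
\[
t^3-\alpha t^2-(1-\alpha)=(t-1)\big(t^2+(1-\alpha)t+1-\alpha\big).
\]
The two non-real roots have modulus $\sqrt{1-\alpha}<\alpha$. For $k\ge1$, we have $Y_k\in D_1$ exactly when $Y_{k-1}\notin A\cup D$. Hence $\pi_k(y)=\PP(Y_k\in D_1\mid Y_0=y)$ satisfies $|\pi_k-\pi|\le C(1-\alpha)^{k/2}$. At each such visit, $Y$ has law $e_1$ independently of the past. From any starting point, the probability of no visit to $D_1$ at the times $1,\dots,j$ is at most $\alpha^{j-2}$.

Let $\|f\|_\infty\le1$. For $Y_0$ with law $e_1$, let $\Lambda_j$ be the expectation of $f(Y_j)\ind_{\{Y_1,\dots,Y_j\notin D_1\}}$, so that $|\Lambda_j|\le\alpha^{j-2}$. Splitting according to the last visit to $D_1$, we get
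\[
\Big|\cQ^kf-\pi\sum_{j\ge0}\Lambda_j\Big|\le\alpha^{k-2}+\sum_{j<k}|\pi_{k-j}-\pi|\,|\Lambda_j|+\sum_{j\ge k}|\Lambda_j|\le C\alpha^k,
\]
where $C$ depends only on $\alpha$. By invariance, the limit $\pi\sum_j\Lambda_j$ equals $\langle\mu,f\rangle$.
\end{proof}

\begin{rem}
These examples use the fact that $S$ is unbounded. They show what cannot be deduced from the assumptions of \cite{BP}. They say nothing against quotient estimators in a particular model, such as the Gaussian bifurcating autoregressive process.
\end{rem}

\section{Proof of Theorem \ref{thm:clt}}\label{sec:pf-clt}

Let $v_n=(|\A_n|h^{3d})^{1/2}$, which tends to infinity, and $\widehat\mu_n=\oM_{\A_n}(K_{h'}(x-\cdot))$. Since $N{h'}^{d}\to\infty$, Lemmas \ref{lem:mom} and \ref{lem:bias} show that $\widehat\mu_n\to\mu(x)$ in probability. Put
\[
H(y,z)=K_h(x-y)J_h(z)-\theta K_{h'}(x-y)
\]
and $f_n=\cP H$, that is,
\begin{equation}\label{eq:fn}
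f_n(y)=K_h(x-y)\big(\cP J_h(y)-\theta\big)+\theta\,(K_h-K_{h'})(x-y).
\end{equation}
On the event $\{\widehat\mu_n>0\}$, we have
\begin{equation}\label{eq:dec}
v_n(\widehat\cP_{\A_n}-\theta)=\frac{Z_n+T_n}{\widehat\mu_n},\qquad Z_n=v_n\oM_{\A_n}(H-f_n),\quad T_n=v_n\oM_{\A_n}(f_n).
\end{equation}
So \eqref{eq:clt} is equivalent to the convergence in distribution of $Z_n+T_n$ to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\|K\|_2^6\,\mu^{\vt}(\xi)$. We set $m=\lfloor n/2\rfloor$ and
\[
\lambda_n=\begin{cases}h&\text{if }\gamma'=\gamma,\\1&\text{if }\gamma'>\gamma,\end{cases}\qquad\delta_n=v_n\alpha^n\lambda_n .
\]
The sequence $\delta_n$ tends to $0$ under \eqref{eq:cond}. It stays between two positive constants in the case of equality, and it tends to infinity otherwise. The next two lemmas do not use \eqref{eq:cond}.

\begin{lem}\label{lem:T}
We have $\|f_n\|_1\le C\lambda_n$ and
\[
\|T_n\|_{L^2}\le C\delta_n+o(1),\qquad\|T_n-\E[T_n\mid\cF_m]\|_{L^2}=o(1+\delta_n).
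\]
\end{lem}

\begin{proof}
The first bound follows from \eqref{eq:fn} and \eqref{eq:lip}. Since $\|f_n\|_\infty\le C{h'}^{-d}$, we also have $\|f_n\|_2^2\le C{h'}^{-d}$. Applying \eqref{eq:bias} to $\mu^{\vt}$ and to $\mu$, we get $|\langle\mu,f_n\rangle|=|\langle\mu^{\vt},H\rangle|\le Ch^s$. By Assumption \ref{hyp:K}-(ii), the three quantities
\[
v_nh^s,\qquad v_nN^{-1/2}\|f_n\|_2\le C(h^3/h')^{d/2},\qquad v_nN^{-1}\|f_n\|_\infty\le C/v_n
\]
tend to $0$. It remains to apply Lemma \ref{lem:mom}.
\end{proof}

\begin{lem}\label{lem:Z}
For all $t\in\R$, we have $\E[e^{\ii tZ_n}\mid\cF_m]\to e^{-t^2\sigma^2/2}$ in $L^1$.
\end{lem}

\begin{proof}
In this proof, $k$ runs over the integers such that $\G_k\subset\A_n$, and $p_k=2^k/|\A_n|$. We have $Z_n=\sum_k\Delta_k$, with $\Delta_k=v_n|\A_n|^{-1}M_{\G_k}(H-f_n)$. Given $\cF_k$, the variable $\Delta_k$ is a sum of independent centred terms bounded by $C/v_n$. Its conditional variance is $\sigma_k^2=p_k\oM_{\G_k}(\varphi_n)$, where
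\[
\varphi_n(y)=h^{3d}K_h(x-y)^2\,\big(\cP(J_h^2)-(\cP J_h)^2\big)(y).
\]
We have $\|\varphi_n\|_1\le C$ and $\|\varphi_n\|_\infty\le Ch^{-d}$. By dominated convergence, $\langle\mu,\varphi_n\rangle\to\sigma^2$. Using \eqref{eq:mom2} in each generation $k\ge1$, we obtain
\[
\sum_k\E|\sigma_k^2-p_k\sigma^2|\le o(1)+\frac{C}{Nh^d}+C\sum_{k=1}^n2^{k-n}\big((2^kh^d)^{-1/2}+\alpha^k\big)\longrightarrow0 .
\]
In particular, $\E[(\sum_{k<m}\Delta_k)^2]=\sum_{k<m}\E[\sigma_k^2]\to0$. A third order Taylor expansion for each term of $\Delta_k$ gives
\[
\big|\E[e^{\ii t\Delta_k}\mid\cF_k]-e^{-t^2\sigma_k^2/2}\big|\le C|t|^3\sigma_k^2/v_n .
\]
Since $\Delta_k$ is $\cF_{k+1}$-measurable, successive conditioning yields
\[
\E\Big|\E\Big[\prod_{k\ge m}e^{\ii t\Delta_k}\,\Big|\,\cF_m\Big]-\prod_{k\ge m}e^{-t^2p_k\sigma^2/2}\Big|\le\sum_{k\ge m}\E\big|\E[e^{\ii t\Delta_k}\mid\cF_k]-e^{-t^2p_k\sigma^2/2}\big| .
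\]
The right-hand side tends to $0$, and $\sum_{k\ge m}p_k\to1$.
\end{proof}

Under \eqref{eq:cond}, Lemma \ref{lem:T} gives $T_n\to0$ in $L^2$. Theorem \ref{thm:clt} then follows from Lemma \ref{lem:Z} and \eqref{eq:dec}.

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:pf-sharp}

We use the construction of Section \ref{sec:ex}, with $\nu=\mu$. Let $y_1$ be the first coordinate of $y$. We take
\[
p(y,z)=q(z)+\eta\,y_1\psi_1(z),
\]
where $\eta>0$ is small enough for $p$ to be non-negative on $A\times S^2$. Then $\theta=q(\zeta)>0$.

Let $\mathcal W$ be the countable set of the real and imaginary parts of the functions
\begin{equation}\label{eq:w}
t\mapsto\ind_{\{\varsigma t>0\}}\,|t|^{\ii\tau},\qquad\varsigma\in\{-1,1\},\quad\tau\in\mathbb Q .
\end{equation}
Let $(w_j,j\ge1)$ be a sequence in $\mathcal W$ in which every element of $\mathcal W$ recurs with bounded gaps. For instance, enumerate $\mathcal W$ and let the index of $w_j$ be the $2$-adic valuation of $j$. Let $\chi_0:\R\to[0,1]$ be infinitely differentiable, equal to $0$ near $0$ and to $1$ outside $[-1,1]$. We set $\widetilde w_j(y)=w_j(y_1)\chi_0(4^jy_1)$ and
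\[
\omega_j=\frac g2\Big(\widetilde w_j-\int g\,\widetilde w_j\Big),\qquad g_{2j-1}=g+\alpha\,\omega_j,\qquad g_{2j}=g-\omega_j .
\]
Since $|\omega_j|\le g$ and $\int\omega_j=0$, the $g_k$ are probability densities, and they satisfy \eqref{eq:balance}. By Lemma \ref{lem:chain} with $\beta=0$, the chain has the announced regularity and ergodicity. It does not depend on $(K,\gamma,\gamma')$.

In view of Theorem \ref{thm:clt}, we assume from now on that \eqref{eq:cond} fails, so that $\delta_n\ge c$. If $\gamma'=\gamma$, this forces $(3d+2)\gamma<1$, and thus $s>1$. In both cases, $h^s=o(\lambda_n)$. We keep the notation of Section \ref{sec:pf-clt}, and we put $a_k=\int f_ng_k$. This number depends on $n$, and $|a_k|\le C\lambda_n$.

\begin{lem}\label{lem:a}
There are $c>0$ and $i_0\ge1$ such that, for infinitely many $n$,
\[
\max_{1\le i\le i_0}|a_{n+i}-a_{n+i+1}|\ge c\lambda_n .
\]
\end{lem}

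\begin{proof}
Let $f_n^0(y)=\eta y_1K_h(-y)$ if $\gamma'=\gamma$, and $f_n^0(y)=\theta(K_h-K_{h'})(-y)$ otherwise. By \eqref{eq:bias}, we have $\cP J_h(y)=\theta+\eta y_1+O(h^s)$ uniformly on $A$. From \eqref{eq:fn}, dominated convergence and $2^{-n}=o(h')$, we get
\[
\|f_ng-g(0)f_n^0\|_1=o(\lambda_n)\quad\text{and}\quad\int_{\{|y_1|\le2^{-n}\}}|f_n^0|=o(\lambda_n).
\]
Moreover $\int f_n^0=0$. When $\gamma'=\gamma$, this uses $s>1$ and Assumption \ref{hyp:K}-(i). Hence, uniformly in $j\ge n/2$,
\begin{equation}\label{eq:adiff}
a_{2j-1}-a_{2j}=(1+\alpha)\int f_n\omega_j=\frac{(1+\alpha)g(0)}2\,I_n(w_j)+o(\lambda_n),
\end{equation}
where $I_n(w)=\int f_n^0(y)w(y_1)\,dy$.

Let $\mathsf k$ be the first marginal of $y\mapsto K(-y)$. A function $w$ of the form \eqref{eq:w} satisfies $w(ht)=h^{\ii\tau}w(t)$. Therefore
\[
\frac{|I_n(w)|}{\lambda_n}=\begin{cases}\eta\,\big|\int t\,\mathsf k(t)w(t)\,dt\big|&\text{if }\gamma'=\gamma,\\[3pt] \theta\,\big|1-2^{-\ii n(\gamma'-\gamma)\tau}\big|\,\big|\int\mathsf k(t)w(t)\,dt\big|&\text{if }\gamma'>\gamma.\end{cases}
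\]
Since $\int\mathsf k=1$, we can choose $\varsigma$ such that $\mathsf k$ does not vanish almost everywhere on $\{\varsigma t>0\}$. Substitute $|t|=e^u$. As a function of $\tau$, each of the two integrals is then the Fourier transform of a non-zero integrable function, so it has no zero on some open interval. We choose a rational $\tau$ in this interval, with $2^{\ii(\gamma'-\gamma)\tau}\ne1$ if $\gamma'>\gamma$. Then $\limsup_n|I_n(w)|/\lambda_n>0$. The same holds for the real or the imaginary part of $w$, which we call $w_*$.

As the gaps are bounded, there is $i_0$ such that, for every $n$, some $j$ satisfies $w_j=w_*$ and $n<2j-1\le n+i_0$. We conclude with \eqref{eq:adiff}.
\end{proof}

\begin{lem}\label{lem:PZ}
There is $c>0$ such that $\PP(|T_n|\ge c\,\delta_n)\ge c$ for infinitely many $n$.
\end{lem}

\begin{proof}
Let $E_i=\E[M_{\A_n}(f_n\ind_A)\mid X_\emptyset\in D_i]$. Started in $D_i$, the chain $Y$ first enters $A$ at time $k\ge1$ with probability $(1-\alpha)\alpha^{k-1}$, and it then has density $g_{i+k-1}$. It next visits $B$ and restarts from $e_1$. So the expectation of $(f_n\ind_A)(Y_k)$ is $(1-\alpha)\alpha^{k-1}a_{i+k-1}$ plus a term which does not depend on $i$. It follows that
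\[
E_i-E_{i+1}=2(1-\alpha)\sum_{k\ge1:\ \G_k\subset\A_n}(2\alpha)^{k-1}(a_{i+k-1}-a_{i+k}).
\]
For $\A_n=\G_n$, this gives
\[
E_{i+1}-E_{i+2}=2(1-\alpha)(2\alpha)^{n-1}(a_{n+i}-a_{n+i+1}).
\]
For $\A_n=\T_n$, it gives
\[
2\alpha(E_{i+1}-E_{i+2})-(E_i-E_{i+1})=2(1-\alpha)(2\alpha)^n(a_{n+i}-a_{n+i+1})+O(\lambda_n).
\]
In both cases, Lemma \ref{lem:a} shows that $\max_{i\le i_0+2}|E_i|\ge c(2\alpha)^n\lambda_n$ for infinitely many $n$. Since $\mu(D_i)=\pi\alpha^{i-1}$, we get $\E|\oM_{\A_n}(f_n\ind_A)|\ge c\,\alpha^n\lambda_n$ for these $n$.

By stationarity and since $\int|t|^s|K(t)|\,dt<\infty$, we have
\[
\E|\oM_{\A_n}(f_n\ind_{A^c})|\le L\|f_n\ind_{A^c}\|_1\le Ch^s=o(1/v_n).
\]
As $\delta_n\ge c$, we conclude that $\E|T_n|\ge c\,\delta_n$ for infinitely many $n$. Lemma \ref{lem:T} gives $\|T_n\|_{L^2}\le C\delta_n$, and the Paley--Zygmund inequality completes the proof.
\end{proof}

If the reverse strict inequality holds in \eqref{eq:cond}, then $\delta_n\to\infty$. The sequence $(Z_n)$ is tight and $(T_n)$ is not. By \eqref{eq:dec}, the left-hand side of \eqref{eq:clt} is not tight.

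In the case of equality, $\delta_n$ is bounded. By Lemma \ref{lem:T}, the variable $T_n$ is $\cF_m$-measurable up to an error which tends to $0$ in $L^2$. Lemma \ref{lem:Z} then gives
\[
\E[e^{\ii t(Z_n+T_n)}]=e^{-t^2\sigma^2/2}\,\E[e^{\ii tT_n}]+o(1).
\]
If \eqref{eq:clt} held, $T_n$ would tend to $0$ in probability, which contradicts Lemma \ref{lem:PZ}. This proves Theorem \ref{thm:sharp}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

We use the two scales
\[
h_*=N^{-1/(2s+3d)}\quad\text{and}\quad\mathfrak h=(2\alpha^2)^{-n/(2+2\beta+\kappa)} .
\]
Both tend to $0$, and
\begin{equation}\label{eq:scales}
r_n=h_*^s=(Nh_*^{3d})^{-1/2},\qquad\rho_n=\alpha^n\mathfrak h^{1+\beta}=(N\mathfrak h^\kappa)^{-1/2}.
\end{equation}

\subsection{The lower bound}\label{sec:lower}
The lower bound $r_n$ holds for all estimators and is proved in Section \ref{sec:pf-all}. Here we prove the lower bound $\rho_n$. The only property of quotient estimators that we need is isolated in the next lemma.

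\begin{lem}\label{lem:swap}
Let $P_1,\dots,P_m$ be probabilities on $S^3$ and let $\overline P$ be their mean. Let $I$ be a finite set and $\Sigma(w)=\Sigma_0+\sum_{v\in I}\Sigma_v(w_v)$ for $w\in(S^3)^I$, where $\Sigma_0\in\R^2$ and the $\Sigma_v:S^3\to\R^2$ are measurable. If $\Gamma$ and $\Gamma'$ are disjoint convex Borel subsets of $\R^2$, then
\[
\sum_{i=1}^mP_i^{\otimes I}(\Sigma\notin\Gamma)+m\,\overline P^{\otimes I}(\Sigma\notin\Gamma')\ge1 .
\]
\end{lem}

\begin{proof}
We read the index $i$ modulo $m$. Take independent variables $W_{v,i}$ and $\tau_v$, where $W_{v,i}$ has law $P_i$ and $\tau_v$ is uniform on $\{1,\dots,m\}$. The family $W^i=(W_{v,i})_{v\in I}$ has law $P_i^{\otimes I}$, and $\widetilde W^i=(W_{v,i+\tau_v})_{v\in I}$ has law $\overline P^{\otimes I}$. For each $v$, the shift by $\tau_v$ only permutes the $W_{v,i}$. Hence
\[
\frac1m\sum_{i=1}^m\Sigma(W^i)=\frac1m\sum_{i=1}^m\Sigma(\widetilde W^i).
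\]
If all the $\Sigma(W^i)$ were in $\Gamma$ and all the $\Sigma(\widetilde W^i)$ in $\Gamma'$, this point would lie in $\Gamma\cap\Gamma'$. So one of these $2m$ events always fails, and the union bound gives the result.
\end{proof}

We now build $m=2(d+1)$ chains with the same value of $\theta$, such that the mean of the laws of their triangles is close to the law of the triangles of a chain with another value of $\theta$. In this subsection $n$ is large, $h=\mathfrak h$ and $b=h^{1/s}$. The constants depend neither on $L$ nor on the small parameter $\eta$ below.

\medskip
\noindent\emph{Step 1: the perturbations.}
Let $\chi$ be an even, infinitely differentiable and compactly supported function on $S$, equal to $1$ near $0$, with $\int\chi=0$. Put $\Phi_0=\chi$ and $\Phi_j(t)=t_j|t|^{-2}(1-\chi(t))$ for $1\le j\le d$. These functions are bounded, as are their derivatives of every order. We set $\phi_j(y)=h^\beta\Phi_j(y/h)$ for $0\le j\le d$, and
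\[
R_0(y,z)=h\,\big(\psi_1(z)-\psi_b(z)\big),\qquad R_j(y,z)=y_j\,\psi_1(z)\quad(1\le j\le d).
\]
We have $\|\phi_j\|_{(\beta)}\le C$. We also have $\int g\phi_j=0$, by parity if $j\ge1$, and because $g$ is constant near $0$ if $j=0$. Since $h=b^s$, we have $\|R_j\|_{(s)}\le C$ on $A\times S^2$. Moreover $\int R_j(y,z)\,dz=0$ and $R_j(\xi)=0$. Finally, $\sum_{j\ge1}y_j\Phi_j(y/h)=h(1-\chi(y/h))$, so that
\begin{equation}\label{eq:key}
\sum_{j=0}^d\phi_j(y)R_j(y,z)=h^{1+\beta}\big(\psi_1(z)-\chi(y/h)\,\psi_b(z)\big).
\end{equation}

\medskip
\noindent\emph{Step 2: the chains.}
For $i=(j,\varsigma)\in\{0,\dots,d\}\times\{-1,1\}$, the chain $i$ is the stationary chain of Section \ref{sec:ex} with $p^i=q+\varsigma\eta R_j$ and
\[
g_k^i=\begin{cases}g^i:=g\,(1-\varsigma\eta\,\alpha^n\phi_j)&\text{if }k\le n+1,\\ g\,\big(1+\varsigma\eta\,\alpha^{-1}(1-\alpha^{n+1})\phi_j\big)&\text{if }k>n+1.\end{cases}
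\]
In \eqref{eq:balance}, the two ranges of $k$ have total weights $1-\alpha^{n+1}$ and $\alpha^{n+1}$, so the perturbations cancel. One more stationary chain, called the chain $*$, is defined by
\[
g_k^*=g,\qquad p^*=q-\ep\,\psi_1,\qquad\text{where }\ep=\frac{\eta^2\rho_n}{d+1}.
\]
For $\eta$ small, all these functions are densities and \eqref{eq:balance} holds. We use the same $D_k$ and $e_k$ for the $m+1$ chains. By Lemma \ref{lem:chain}, they are uniformly ergodic and belong to $\sC_\beta(L)$ for some $L$ which does not depend on $n$. We have $\theta=q(\zeta)$ for each chain $i$, and $\theta=q(\zeta)-\ep$ for the chain $*$.

Let $P_i$ and $P_*$ be the laws with densities $g^i(y)p^i(y,z)$ and $g(y)p^*(y,z)$. In the mean $\overline P$ of the $P_i$, the terms linear in $\varsigma$ cancel. By \eqref{eq:key}, the density of $\overline P$ is
\[
g\,\Big(q-\frac{\eta^2\alpha^n}{d+1}\sum_{j=0}^d\phi_jR_j\Big)=g\,p^*+\ep\,g(y)\,\chi(y/h)\,\psi_b(z).
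\]
We have $p^*\ge q(\zeta)/4$ on the support of $\psi_b$. So the chi-square divergence of $\overline P$ from $P_*$ is at most $C\ep^2h^db^{2d}=C\ep^2h^\kappa\le C\eta^4/N$, by \eqref{eq:scales}. We can therefore fix $\eta$ so that, in total variation,
\begin{equation}\label{eq:tv}
d_{\rm TV}\big(\overline P^{\otimes k},P_*^{\otimes k}\big)\le\big((1+C\eta^4/N)^k-1\big)^{1/2}\le\frac1{2m}\qquad\text{for all }k\le4N .
\end{equation}

\medskip
\noindent\emph{Step 3: reduction to independent triangles.}
We condition on the event $\{X_\emptyset\in D_1\}$, whose probability is $\pi$. The type of a cell is the set among $A,B,D_1,D_2,\dots$ which contains its trait. By \eqref{eq:chain}, the chain can be generated in three stages.
\begin{itemize}
\item[(1)] Draw the types. Their joint law depends only on $\alpha$.
\item[(2)] For every $k$, draw independently the traits of the cells of type $D_k$, with density $e_k$.
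\item[(3)] Draw independently the triangles $X_v^{\vt}$ of the cells $v$ of type $A$, with density $g_k(y)p(y,z)$ if the mother of $v$ has type $D_k$.
\end{itemize}
This determines all the traits, since every cell of type $B$ has a mother of type $A$. Let $\cG$ be the outcome of the first two stages. Its law is the same for the $m+1$ chains. Let $I$ be the set of cells of type $A$ in $\T_{n+1}$, so that $|I|\le4N$. The mother of such a cell lies in $\T_n$, and so has type $D_k$ with $k\le n+1$. Hence, given $\cG$, the family $(X_v^{\vt},v\in I)$ has law $P_i^{\otimes I}$ for the chain $i$, and $P_*^{\otimes I}$ for the chain $*$.

Writing $D$ for any of the $D_k$, the types in a triangle are $(D,D,D)$, $(D,D,A)$, $(A,B,B)$ or $(B,D,D)$. Thus each observed triangle is a function of $\cG$ and of at most one of the $X_v^{\vt}$, $v\in I$. Given $\cG$, the pair
\[
\Sigma=\Big(\sum_{u\in\T_n}F_u(X_u^{\vt}),\ \sum_{u\in\T_n}G_u(X_u^{\vt})\Big)
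\]
associated with a quotient estimator therefore has the additive form of Lemma \ref{lem:swap}.

\medskip
\noindent\emph{Step 4: conclusion.}
Let
\[
\Gamma=\{(t_1,t_2):\ t_2>0,\ |t_1/t_2-q(\zeta)|<\ep/2\},
\]
and define $\Gamma'$ in the same way with $q(\zeta)-\ep$ in place of $q(\zeta)$. These are disjoint convex cones. For $n$ large, $3\ep/2\le q(\zeta)$. Then $\Sigma\notin\Gamma$ implies $|\widehat\theta_n-\theta|\ge\ep/2$ for the chains $i$, and $\Sigma\notin\Gamma'$ implies the same for the chain $*$. We apply Lemma \ref{lem:swap} given $\cG$, replace $\overline P$ by $P_*$ using \eqref{eq:tv}, and integrate over $\cG$. With obvious notation, we obtain
\[
\sum_i\PP_i\big(|\widehat\theta_n-\theta|\ge\ep/2\big)+m\,\PP_*\big(|\widehat\theta_n-\theta|\ge\ep/2\big)\ge\frac\pi2 .
\]
One of these probabilities is at least $\pi/(4m)$. Since $\ep$ is a fixed multiple of $\rho_n$, the lower bound is proved.

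\subsection{The upper bound}\label{sec:upper}
Now $\xi$ and $L$ are arbitrary. Let $K$ be the $d$-fold tensor product of a bounded kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,2\lceil s\rceil$. Let $h_0=\min(\mathfrak h,h_*)$, and let $\ell$ be the smallest positive integer such that $8^\ell h_0\ge h_*$. We set
\[
h_i=8^ih_0,\quad b_i=2^{-i}h_0^{1/s}\quad(0\le i<\ell),\qquad h_\ell=b_\ell=h_* .
\]
The sequence $(h_i)$ is non-decreasing, $h_i\le8^ih_0$ for all $i\le\ell$, and $\sum_ih_i^s\le Cr_n$. Our estimator is $\widehat\theta_n=M_{\G_n}(F)/M_{\G_n}(G)$, where $G(y)=K_{h_0}(x-y)$ and
\begin{equation}\label{eq:F}
F(y,z)=K_{h_0}(x-y)J_{b_0}(z)+\sum_{i=1}^\ell K_{h_i}(x-y)\,\big(J_{b_i}-J_{b_{i-1}}\big)(z).
\end{equation}
The first term of $F$ has the same window for the mother as $G$, so that their fluctuations cancel. The fine details in the daughters' variables have a small amplitude, and can be estimated with wider windows.

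Let $H=F-\theta G$. Then $\cP H(y)=\sum_{i=0}^\ell K_{h_i}(x-y)\Delta_i(y)$, where
\[
\Delta_0=\cP J_{b_0}-\theta\quad\text{and}\quad\Delta_i=\cP J_{b_i}-\cP J_{b_{i-1}}\quad(1\le i\le\ell).
\]
Let $U_h=x+[-h,h]^d$, and let $n$ be so large that $U_{h_*}$ lies in the cube $U$ of Lemma \ref{lem:bias}. That lemma gives $\|\Delta_i\|_{(s)}\le C$ on $U$, and
\[
\Big|\sum_{i=0}^\ell\Delta_i(x)\Big|=|\cP J_{h_*}(x)-\theta|\le Cr_n,\qquad\sup_{U_{h_i}}|\Delta_i|\le C\big(2^{-is}h_0+r_n\ind_{\{i=\ell\}}\big).
\]
For $i=0$, we used $|\cP(y,\zeta)-\theta|\le Ch_0$ on $U_{h_0}$ and $b_0^s=h_0$. We apply Lemma \ref{lem:poly}-(ii) to each term of $\cP H$, first with $\varphi=\mu$ and $t=s$, then with $\varphi=\cQ(y',\cdot)$ and $t=\beta$. Since $3\beta-s\le-1$, we get
\begin{gather*}
|\langle\mu,\cP H\rangle|\le Cr_n,\\
\|\cQ\cP H\|_\infty\le Cr_n+C\sum_{i\ge0}(8^ih_0)^\beta\,2^{-is}h_0\le C\big(r_n+h_0^{1+\beta}\big).
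\end{gather*}

Next, $\|K_{h_i}\otimes J_{b_i}\|_2^2$ equals $C2^{-id}h_0^{-\kappa}$ for $i<\ell$ and $Ch_*^{-3d}$ for $i=\ell$. Moreover $\|K_{h_i}\otimes J_{b_{i-1}}\|_2\le\|K_{h_{i-1}}\otimes J_{b_{i-1}}\|_2$. Hence
\[
\|\cP H\|_2^2\le\|\cP(H^2)\|_1\le2L\|F\|_2^2+2\theta^2\|G\|_2^2\le C\big(h_0^{-\kappa}+h_*^{-3d}\big).
\]
The triangles of $\G_n$ are independent given $\cF_n$, and $\cQ\le L$. So the second moment of $\oM_{\G_n}(H-\cP H)$ is at most $L\|\cP(H^2)\|_1/N$. Applying \eqref{eq:mom2} to $\cP H$, we conclude that
\[
\|\oM_{\G_n}(H)\|_{L^2}\le C\big(r_n+\alpha^nh_0^{1+\beta}+(Nh_0^\kappa)^{-1/2}\big)\le C\max(r_n,\rho_n).
\]
The last step uses \eqref{eq:scales}, together with $\kappa\le3d$ when $h_0=h_*$. In the same way,
\[
\|\oM_{\G_n}(G)-\mu(x)\|_{L^2}\le C\big((Nh_0^d)^{-1/2}+\alpha^n+h_0^s\big)\longrightarrow0,
\]
because $d\le\kappa$. Thus, uniformly on the class, $\oM_{\G_n}(G)\ge1/(2L)$ with probability tending to one. On this event, $|\widehat\theta_n-\theta|\le2L\,|\oM_{\G_n}(H)|$. Chebyshev's inequality gives the upper bound.

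\section{Proof of Proposition \ref{prop:all}}\label{sec:pf-all}

In this section, $h=h_*$. For the lower bound, we consider two stationary chains of Section \ref{sec:ex}. Both have $g_k=g$, and their densities $p$ are
\[
q(z)\quad\text{and}\quad q(z)+\eta\,h^s\chi(y/h)\,\psi_h(z),
\]
with $\chi$ as in Section \ref{sec:lower}. They lie in $\sC_\beta(L)$ for $L$ large, and their values of $\theta$ differ by $\eta r_n$. The chi-square divergence of the second density $gp$ from the first is at most $C\eta^2h^{2s+3d}=C\eta^2/N$. We argue as in \eqref{eq:tv} and Step 3 above. For $\eta$ small, the two laws of the observations given $\{X_\emptyset\in D_1\}$ are at distance at most $1/2$ in total variation. So, for one of the two chains, any estimator makes an error of at least $\eta r_n/2$ with probability at least $\pi/4$.

For the upper bound, take $K$ as in Section \ref{sec:upper}. Let $W(t)$ be the vector of the monomials of degree less than $s$ in each variable, multiplied by $\ind_{[-1,1]^d}(t)$. We put
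\[
W_u=W\big((X_u-x)/h\big)\quad\text{and}\quad\widehat\Gamma=\frac1{Nh^d}\sum_{u\in\G_n}W_uW_u^{\top}.
\]
By \eqref{eq:mom2}, the matrix $\widehat\Gamma$ is within $C((Nh^d)^{-1/2}+\alpha^n)$ of $\int W(t)W(t)^\top\mu(x+ht)\,dt$ in $L^2$. For $n$ large, the eigenvalues of the latter lie between two positive constants. So the same holds for $\widehat\Gamma$, on an event of $\cF_n$ whose probability tends to one uniformly on the class. On this event, let
\[
\varpi_u=(Nh^d)^{-1}W(0)^\top\widehat\Gamma^{-1}W_u\quad\text{and}\quad\widehat\theta_n=\sum_{u\in\G_n}\varpi_u\,J_h(X_{u0},X_{u1}),
\]
and let $\widehat\theta_n=0$ elsewhere. We have $|\varpi_u|\le C(Nh^d)^{-1}\ind_{U_h}(X_u)$. One diagonal entry of $\widehat\Gamma$ is $(Nh^d)^{-1}M_{\G_n}(\ind_{U_h})$, so $\sum_u|\varpi_u|\le C$. Moreover $\sum_u\varpi_uP(X_u)=P(x)$ for every polynomial $P$ of degree less than $s$ in each variable.

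By Lemmas \ref{lem:bias} and \ref{lem:poly}-(i), the function $\cP J_h$ is within $Ch^s$ of such a polynomial on $U_h$, and $|\cP J_h(x)-\theta|\le Ch^s$. Given $\cF_n$, on the above event, the bias of $\widehat\theta_n$ is thus at most $Cr_n$ and its variance is at most $Ch^{-2d}\sum_u\varpi_u^2\le Cr_n^2$. This proves the upper bound.

\section{Appendix}\label{sec:app}

We let $(\nu,\cP)\in\sC_0(L)$, a class which contains $\sC_\beta(L)$. The first lemma is a variant of the second moment computations of \cite{Guyon,BD1}.

\begin{lem}\label{lem:mom}
Let $f$ be bounded and integrable on $S$, and let $n\ge1$ and $0\le m\le n$. Then $\|\cQ f\|_\infty\le L\|f\|_1$, and
\begin{equation}\label{eq:mom1}
\big\|\oM_{\A_n}(f)-\E[\oM_{\A_n}(f)\mid\cF_m]\big\|_{L^2}\le C\Big(\frac{\|f\|_2}{\sqrt N}+\frac{\alpha^n\|\cQ f\|_\infty}{(2\alpha^2)^{m/2}}\Big),
\end{equation}
\begin{equation}\label{eq:mom2}
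\big\|\oM_{\A_n}(f)-\langle\mu,f\rangle\big\|_{L^2}\le C\Big(\frac{\|f\|_2}{\sqrt N}+\alpha^n\|\cQ f\|_\infty+\frac{\|f\|_\infty}{N}\,\ind_{\{\A_n=\T_n\}}\Big).
\end{equation}
\end{lem}

\begin{proof}
The first bound holds since $\cQ\le L$. Let $\A_n=\G_n$, and consider the martingale $W_k=\E[\oM_{\G_n}(f)\mid\cF_k]=\oM_{\G_k}(\cQ^{n-k}f)$. The pairs of sisters of $\G_k$ are independent given $\cF_{k-1}$. So, for every constant $a$,
\[
\E[(W_k-W_{k-1})^2]\le2^{1-k}\,\big\langle\nu,\cQ^k\big((\cQ^{n-k}f-a)^2\big)\big\rangle .
\]
For $k=n$, we take $a=0$ and get the bound $2L\|f\|_2^2/N$. For $k<n$, we take $a=\langle\mu,f\rangle$ and apply Definition \ref{def:class}-(ii) to $\cQ f$. This gives the bound $C\alpha^{2n}(2\alpha^2)^{-k}\|\cQ f\|_\infty^2$. Similarly, $\E[(W_0-\langle\mu,f\rangle)^2]\le C\alpha^{2n}\|\cQ f\|_\infty^2$. Since $2\alpha^2>1$, summing over $k$ gives both inequalities.

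For $\A_n=\T_n$, we add the bounds for $\G_1,\dots,\G_n$ with the weights $2^k/|\T_n|\le2^{k-n}$, and we use $2\alpha>1$. The root does not contribute to \eqref{eq:mom1}, and it gives the last term of \eqref{eq:mom2}.
\end{proof}

The last two lemmas collect standard facts of approximation theory.

\begin{lem}\label{lem:bias}
Let $K$ satisfy Assumption \ref{hyp:K}-(i). For $k\in\{1,2,3\}$, $f:S^k\to\R$ and $0<h\le1$, we have
\begin{equation}\label{eq:bias}
\|K_h^{\otimes k}*f-f\|_\infty\le C\|f\|_{(s)}\,h^s .
\end{equation}
There is a cube $U$ centred at $x$, whose size depends only on $L$ and $d$, such that $\|\cP\|_{(s)}\le C$ on $U\times S^2$. On $U$, we have $\|\cP J_h\|_{(s)}\le C$ and $|\cP J_h-\cP(\cdot,\zeta)|\le Ch^s$. Finally,
\begin{equation}\label{eq:lip}
|\cP J_h(y)-\theta|\le C(|y-x|+h)\quad\text{for all }y\in S .
\end{equation}
\end{lem}

\begin{proof}
Write $f(w-ht)-f(w)$ as a sum of increments in one coordinate at a time, and expand the $j$-th increment in $t_j$. The Taylor coefficients do not depend on $t_j$, so the polynomial terms vanish after integration in $t_j$ against the kernel. The remainder is at most $C\|f\|_{(s)}|ht_j|^s$. This gives \eqref{eq:bias}.

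Since $s\ge1$, the density $\mu$ is Lipschitz, and $\mu\ge1/(2L)$ on a cube $U$. On $U\times S^2$, the ratio $\cP=\mu^{\vt}/\mu$ therefore satisfies $\|\cP\|_{(s)}\le C$. The two bounds on $U$ follow, by integration in $z$ and by \eqref{eq:bias}. The inequality $|\cP(y,z)-\theta|\le C|(y,z)-\xi|$ holds for $y\in U$ by the Lipschitz property, and for $y\notin U$ because $\cP\le L$. Integrating it against $|J_h|$ gives \eqref{eq:lip}.
\end{proof}

\begin{lem}\label{lem:poly}
Let $0\le t\le s$ and $0<h\le1$. Let $\varphi$ and $\Delta$ be functions on $U_h=x+[-h,h]^d$ with $\|\varphi\|_{(t)}\le1$ and $\|\Delta\|_{(s)}\le1$.
\begin{itemize}
\item[(i)] There is a polynomial $P_\varphi$, of degree less than $s$ in each variable, such that $|\varphi-P_\varphi|\le Ch^t$ on $U_h$.
\item[(ii)] For the kernel of Section \ref{sec:upper}, we have
\[
\Big|\int K_h(x-y)\varphi(y)\Delta(y)\,dy-\varphi(x)\Delta(x)\Big|\le C\Big(h^t\sup_{U_h}|\Delta|+h^s\Big).
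\]
\end{itemize}
\end{lem}

\begin{proof}
If $t=0$, take $P_\varphi=0$. Otherwise, let $\Pi_j$ be the Lagrange interpolation in the $j$-th variable, at the midpoints of $\lceil t\rceil$ equal subintervals of the side of $U_h$. Its operator norm for the supremum norm does not depend on $h$, and $|\varphi-\Pi_j\varphi|\le Ch^t$ by Taylor's formula. With $P_\varphi=\Pi_1\cdots\Pi_d\varphi$, point (i) follows from
\[
\varphi-P_\varphi=\sum_{j=1}^d\Pi_1\cdots\Pi_{j-1}(\varphi-\Pi_j\varphi).
\]
For (ii), let $P_\Delta$ be given by (i) with $t=s$. The function
\[
\varphi\Delta-P_\varphi P_\Delta=(\varphi-P_\varphi)\Delta+P_\varphi(\Delta-P_\Delta)
\]
is bounded on $U_h$ by $C(h^t\sup_{U_h}|\Delta|+h^s)$, and $K_h$ reproduces the polynomial $P_\varphi P_\Delta$.
\end{proof}

\end{document}
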